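# On the price of non-adaptive regularisation: Exact minimax regret on $\ell_p$-balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online convex optimisation on the $\ell_p$-ball of $\mathbb R^d$, $p>2$, up to a factor $1+o(1)$ as the dimension $d$ and the horizon $T$ grow at arbitrary relative speeds. The regret is asymptotic to $\sqrt{Td^{1-2/p}}$ for $T\ge d$ and has a third-order phase transition at $T=d$. For $d\gg T$, its leading constant is given by the sharp von Bahr–Esseen inequality. We then ask how much adaptivity anytime Follow-the-Regularised-Leader (FTRL) needs to approach this value. Our main result concerns FTRL with $k$ arbitrary regularisers, which may be non-separable and may depend on $d$. If it is within a factor $1+\varepsilon$ of optimal in low dimension, it loses a factor of order $\varepsilon^{-(1/2-1/p)/k}$ in high dimension, and this trade-off is tight.

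## 1 Introduction

We consider Online Convex Optimisation (OCO) on the unit $\ell_p$-ball $\mathcal B_p\subset\mathbb R^d$ with $2<p<\infty$. In round $t$, a learner picks $x_t\in\mathcal B_p$ and then sees a convex loss that is $1$-Lipschitz in $\|\cdot\|_p$. Its regret after $T$ rounds is its total loss minus that of the best fixed point. Throughout, we write
$$q=\frac p{p-1},\qquad \alpha=\frac12-\frac1p=\frac1q-\frac12 .$$
The minimax regret $V_T(d)$ is of order $T^{1/q}$ in the high-dimensional regime $d>T$, and of order $d^\alpha\sqrt T$ in the low-dimensional regime $d\le T$.

Johnson, Martínez-Rubio, Pike-Burke and Rebeschini [1] showed that FTRL attains both rates without knowing $T$ if it changes its regulariser once. They also showed that a fixed separable regulariser cannot do so: no constants $c_h,c_l$ bound its regret by $c_hT^{1/q}$ in the first regime and by $c_ld^\alpha\sqrt T$ in the second. Their obstruction, like its non-separable extension in their last appendix, needs the regulariser to be the same in every dimension. Their upper and lower bounds also differ by constant factors (Table 1). This leads to the following question:

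*What are the best possible constants in the two regimes, and how many regularisers does anytime FTRL need to approach them?*

We answer the first part with a one-dimensional variational formula for $V_T(d)$ that covers every ratio $T/d$ (Theorem 3.1). In particular, the best low-dimensional constant is $c_l=1$, and it applies from $T=d$ onwards.

**Our main result** (Theorem 5.2) answers the second part. With $k$ regularisers and $c_l\le1+\varepsilon$, the best achievable high-dimensional constant is
$$c_h=\Theta_p\big(\varepsilon^{-\alpha/k}\big).$$
The upper bound for $k=1$ shows that the obstruction of [1] disappears once the regulariser may depend on $d$. The lower bound shows that it returns, for any finite number of regularisers of any form, as $c_l$ approaches its optimal value.

**Table 1.** Leading constants of the regret. The constant $C_q\in(1,2)$ is defined in (2).

| | $d\gg T\gg1$, in units of $T^{1/q}$ | $T\ge d\gg1$, in units of $d^\alpha\sqrt T$ |
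|---|---|---|
| Lower bound in [1] | $1$ | $1/\sqrt6$ |
| Anytime upper bound in [1] | $(2q)^{1/q}$ | $\sqrt2$ |
| Exact value (this work) | $C_q^{1/q}$ | $1$ |

### 1.1 Contributions

- We find the *exact asymptotic minimax regret* $(dF(T/d))^{1/q}$, where $F$ solves a scalar variational problem (Theorem 3.1).
- We show that *the shift between regimes is a third-order phase transition at $T=d$* (Proposition 3.3), and we identify the high-dimensional constant (Proposition 3.4).
- **Main result:** we prove a **tight trade-off between the two regimes for FTRL with $k$ arbitrary regularisers** (Theorem 5.2). No bounded number of regularisers is exactly optimal, whereas continually changing regularisation is (Proposition 4.1).

### 1.2 Related works

**Minimax regret on balls.** The exact value for $p=2$ is due to Abernethy et al. [2]. For $p>2$, the rates go back to [3, 4], and the fixed-horizon upper bound $d^\alpha\sqrt T$ is the usual guarantee of tuned gradient descent. Mayo [5] recently gave small-loss versions of both rates, again with one change of regulariser. That work finds the optimal uniform small-loss coefficient as $p\to\infty$ and leaves open the sharp constants as a joint function of $p$, $d$ and $T$.

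**Universality of regularisation.** Suitable regularisers attain polynomial minimax rates up to logarithmic factors [6], and the $\sqrt T$ rate up to a constant factor [7]. These results treat one rate at a time and do not track leading constants.

**Techniques.** The constant $C_q$, and the role of highly skewed increments in attaining it, come from Pinelis [8]. Optimising over majorants is Burkholder's method; see [9] for its use in online learning. The reusable starting configuration in Appendix B.2 parallels catalytic conversion in resource theories [10]. Our upper bounds use the potential view of FTRL [11], exponential weights [12] and the conic lifting of [13].

### 1.3 Notation

By linearisation, it suffices to consider losses $x\mapsto-\langle g_t,x\rangle$ with $g_t\in\mathcal B_q$. By convexity of $\mathcal B_p$, it suffices to consider deterministic learners. We call $\langle g_t,x_t\rangle$ the learner's *gain* and set $S_t=g_1+\dots+g_t$. The worst-case regret of an algorithm is
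$$R_T=\sup_{g_1,\dots,g_T\in\mathcal B_q}\Big\{\|S_T\|_q-\sum_{t=1}^T\langle g_t,x_t\rangle\Big\},$$
and $V_T(d)$ is the infimum of $R_T$ over algorithms. For a regulariser $\psi$, we write $\psi^*(S)=\max_{x\in\mathcal B_p}\{\langle S,x\rangle-\psi(x)\}$. The Bregman divergence of $f$ is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The exponent $p$ is fixed in all asymptotic notation.

## 2 Preliminaries

This section collects the standard tools that we use. The proofs are in Appendix A.

### 2.1 FTRL with time-varying regularisers

**Definition 2.1.** A sequence $(\psi_t)_{t\ge0}$ of strictly convex functions $\mathbb R^d\to[0,\infty)$ is *admissible* if, for all $t$, all $x,y\in\mathcal B_p$ and all $\theta\in\partial\psi_t(x)$,
$$\psi_{t+1}(y)\ge\psi_t(x)+\langle\theta,y-x\rangle+\|y-x\|_p .\tag{1}$$

**Lemma 2.2.** If $(\psi_t)$ is admissible, the FTRL iterates $x_{t+1}=\nabla\psi_t^*(S_t)$ satisfy $R_T\le\max_{\mathcal B_p}\psi_T$.

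More generally, take finitely many admissible sequences $(\psi^j_t)$, a positive probability vector $(\pi_j)$ and numbers $0<b_0\le b_1\le\cdots$. Set
$$\Phi_t=b_t\log\sum_j\pi_j\exp\big((\psi^j_t)^*/b_t\big).$$
Then $x_{t+1}=\nabla\Phi_t(S_t)$ is FTRL with the Fenchel conjugate of $\Phi_t$ as regulariser, and for every $j$,
$$R_T\le\max_{\mathcal B_p}\psi^j_T+b_T\log\frac1{\pi_j}+\sum_{t<T}\frac1{2b_t}.$$
This remains true if some of the sequences, but not all, are set to $+\infty$ from some round onwards.

### 2.2 Random walks and a scalar inequality

If $(g_t)$ is a martingale difference sequence, every learner has expected gain zero. We will repeatedly use the following such sequence.

**Lemma 2.3.** Fix an integer $a\ge1$ and $n\le d$ coordinates on which the current sum $S$ vanishes. On each of them in turn, run a simple random walk until it reaches $\pm a$. With probability at least $1-d^{-1/3}$, this takes at most $(n+d^{2/3})a^2$ rounds.

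For $1<r<2$, let $L_r(s)=(1-s)^r-s^r+rs^{r-1}$, and define
$$C_q=\max_{0\le s\le1}L_q(s).\tag{2}$$
By [8, Proposition 1.8], the maximum is attained at some $s_*\in(0,1)$, and $C_q$ decreases continuously from $2$ to $1$ as $q$ goes from $1$ to $2$.

**Lemma 2.4** (see [8]). For all real $s$ and $g$, we have $D_{|\cdot|^q}(s+g,s)\le C_q|g|^q$.

## 3 Exact minimax regret

For a differentiable convex $f:\mathbb R\to\mathbb R$, define
$$\Lambda(f)=\sup\Big\{\sum_{i=1}^nD_f(s_i+g_i,s_i):\ n\ge1,\ s,g\in\mathbb R^n,\ \|g\|_q\le1\Big\}.$$
Let $\mathcal F$ be the set of even, convex, differentiable $f$ with $\Lambda(f)<\infty$ and $f(s)\ge|s|^q$ for all $s$. For $\tau>0$, set
$$F(\tau)=\inf_{f\in\mathcal F}\{f(0)+\tau\Lambda(f)\}.$$
The function $F$ is finite and concave, hence continuous. The missing proofs of this section are in Appendix B.

**Theorem 3.1.** For all $T$ and $d$,
$$V_T(d)\le\big(dF(T/d)\big)^{1/q}.$$
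The ratio of the two sides tends to $1$ as $\min\{T,d\}\to\infty$.

The upper bound comes from FTRL with a separable regulariser tuned to $T$ and $d$. The lower bound rests on the following lemma.

**Lemma 3.2.** For every rational $\tau>0$ and every $0<v<F(\tau)$, there is a constant $K$ such that, for all $T$ and $d$,
$$V_T(d)\ge\big(v\min\{d,T/\tau\}\big)^{1/q}-K .$$

### 3.1 Low-dimensional regime and the transition

**Proposition 3.3.** For $\tau\ge1$, we have $F(\tau)=\tau^{q/2}$. For $0<\tau<1$, we have $F(\tau)<\tau^{q/2}$, and
$$\tau^{q/2}-F(\tau)=\Theta\big((1-\tau)^3\big)\qquad\text{as }\tau\uparrow1 .$$

Thus, when $T/d\to\tau>0$, the Euclidean bound $d^\alpha\sqrt T$ is asymptotically exact if and only if $\tau\ge1$. The threshold is the same for every $p$.

### 3.2 High-dimensional regime

**Proposition 3.4.** We have $F(\tau)\le C_q\tau$ for all $\tau$, and $F(\tau)/\tau\to C_q$ as $\tau\downarrow0$.

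Hence $V_T(d)\sim(C_qT)^{1/q}$ when $d\gg T\gg1$. For $p=3$, the value of $C_{3/2}$ in [8] gives the leading constant $(1+1/\sqrt2)^{1/3}\approx1.195$.

**Remark 3.5.** The sequential Rademacher complexity $\mathrm{Rad}_T$ is the supremum of $\mathbb E\|\sum_t\sigma_tz_t\|_q$ over predictable $z_t\in\mathcal B_q$, where the $\sigma_t$ are independent uniform signs. It satisfies $\mathrm{Rad}_T\le V_T\le2\,\mathrm{Rad}_T$ [4, 6]. Clarkson's inequality $|a+b|^q+|a-b|^q\le2|a|^q+2|b|^q$ gives $\mathrm{Rad}_T\le T^{1/q}$, so sign-symmetric adversaries cannot prove Theorem 3.1. Since $C_q^{1/q}\to2$ as $p\to\infty$, the factor $2$ cannot be improved even for a norm ball and its dual ball.

## 4 Exact anytime optimality through adaptive regularisation

If the regulariser may change in every round, the value in Theorem 3.1 is attainable without knowing $T$. This follows from a routine aggregation (Appendix C), and we record it as the benchmark for Section 5.

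**Proposition 4.1.** For every $d$, there is a sequence of regularisers, fixed before the game, with which FTRL satisfies, for all $T$,
$$R_T\le\big(dF(T/d)\big)^{1/q}+O\Big(\sqrt{T\log(\min\{T,d\}+3)}\Big).$$
In particular, $R_T/V_T(d)\to1$ as $\min\{T,d\}\to\infty$.

## 5 Necessity of adaptive regularisation

We now limit the number of regularisers, while leaving their form unrestricted. The missing proofs are in Appendix D.

**Definition 5.1.** An algorithm is *FTRL with $k$ regularisers* if
$$x_t\in\arg\max_{x\in\mathcal B_p}\{\eta_t\langle S_{t-1},x\rangle-\psi^{j_t}(x)\}.$$
Here $\psi^1,\dots,\psi^k:\mathcal B_p\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous. They are fixed before the game, as are the indices $j_t$ and the step-sizes $\eta_t>0$. For a family consisting of one such algorithm in each dimension, set
$$c_l=\limsup_{d\to\infty}\ \sup_{T\ge d}\frac{R_T}{d^\alpha\sqrt T},\qquad c_h=\limsup_{T\to\infty}\ \sup_{d>T}\frac{R_T}{T^{1/q}}.$$

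The algorithms in different dimensions need not be related. The step-sizes need not be monotone, and the number of switches is unlimited. By Section 3, we always have $c_l\ge1$ and $c_h\ge1$.

**Theorem 5.2.** There is a constant $M_p$ such that the following hold for all $k\ge1$ and $\varepsilon\in(0,1]$.

1. Every family with $k$ regularisers and $c_l\le1+\varepsilon$ has $c_h\ge\varepsilon^{-\alpha/k}/1500$.
2. Some family with $k$ convex regularisers and decreasing step-sizes has $c_l\le1+\varepsilon$ and $c_h\le M_p\,\varepsilon^{-\alpha/k}$.

In particular, $c_l=1$ forces $c_h=\infty$ for every $k$. If we require $c_h\le2M_p$, then $\Theta(\log(1/\varepsilon))$ regularisers are necessary and sufficient for $c_l\le1+\varepsilon$ as $\varepsilon\to0$.

### 5.1 Failure of finitely many regularisers

Consider a family with $c_l\le1+\varepsilon$ and $c_h<A<\infty$. Fix $\tau\in(0,1/3]$, and let $t=\lfloor\tau d\rfloor$ and $n=\lfloor t/(2k)\rfloor$. We call the rounds $t+1,\dots,2t$ the *window* $\tau$.

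Some regulariser $\psi$ is used in at least $2n$ rounds of the window. Choose $\eta$ so that at least $n$ of these rounds have step-size at most $\eta$, and at least $n$ have step-size at least $\eta$. We attach $\psi$, $\eta$ and $z=\eta t^{1/q}$ to the window.

For $m\le d$, let $u_m=m^{-1/q}\sum_{i\le m}\sigma_ie_i$, with independent uniform signs $\sigma_i$. Let $h_m$ be the right derivative of the even convex function $s\mapsto\mathbb E\,\psi^*(su_m)$. On $[0,\infty)$, the function $h_m$ is non-decreasing with values in $[0,1]$. It depends on the window only through $\psi$.

**Lemma 5.3.** As $d\to\infty$, the following hold.

- (a) For large $d$, we have $h_m(4Az)\ge1/2$ for all $m\le d$.
- (b) $\tau^{1/q}h_t(z/2)\le\tau/8+33\varepsilon+o(1)$.
- (c) Fix $0<\mu\le\tau$ and a positive integer $a$ with $\mu a^2\ge4\tau$. For $m=\lfloor\mu d\rfloor$, we have $\mu^{1/q}h_m(\eta am^{1/q})\ge\mu/4-\varepsilon-o(1)$.

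*Proof of Theorem 5.2(1).* Let $\nu=(50A)^{-1/\alpha}$ and suppose that $\nu^k/3>272\varepsilon$. Two of the $k+1$ windows $\nu^i/3$, $0\le i\le k$, have the same regulariser. Along a subsequence of dimensions, they are the same two windows $\tau<\tau'$. Then $272\varepsilon<\tau\le\nu\tau'$. We use primes for the quantities attached to $\tau'$.

For large $d$, part (b) for $\tau'$ gives $h_{t'}(z'/2)<1/2$, while part (a) for $\tau$ gives $h_{t'}(4Az)\ge1/2$. Therefore $z'<8Az$.

Let $a=\lceil2\sqrt{\tau'/\tau}\,\rceil\le3\sqrt{\tau'/\tau}$. For large $d$,
$$\eta'at^{1/q}=z'a\,(t/t')^{1/q}\le(24A+o(1))\,(\tau/\tau')^{\alpha}z\le z/2 .$$
Now apply part (c) for $\tau'$ with $\mu=\tau$, then monotonicity of $h_t$, then part (b) for $\tau$:
$$\frac\tau4-\varepsilon-o(1)\le\tau^{1/q}h_t(z/2)\le\frac\tau8+33\varepsilon+o(1).$$
This gives $\tau\le272\varepsilon$, a contradiction.

Hence $(50A)^{-k/\alpha}\le816\varepsilon$. Since $816^{\alpha/k}<30$, we get $A\ge\varepsilon^{-\alpha/k}/1500$. Letting $A\downarrow c_h$ concludes the proof. ∎

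### 5.2 A matching construction

Let $\kappa=\frac{2(p-2)}{p(p-1)}\in(0,1)$ and define
$$\psi_\varepsilon(x)=\Big(\varepsilon+d^{-2\alpha}\|x\|_2^2+\kappa\sum_{i=1}^d\big(|x_i|-d^{-1/p}\big)_+^p\Big)^{1/2}.$$
This one function supports two step-size schedules, one for each regime.

**Lemma 5.4.** The function $\psi_\varepsilon$ is strictly convex, and $\psi_\varepsilon\le\sqrt{1+\varepsilon}$ on $\mathcal B_p$. Set
$$\Delta^2=d^{2\alpha}+\frac1\varepsilon,\qquad B=\frac{73}\kappa\,\varepsilon^{-q\alpha},\qquad\delta(\rho)=\min\Big\{\frac{\Delta^2}{2\rho},\,B\rho^{1-q}\Big\}.$$
If $\rho_0=\max\{B,\varepsilon^{-1/(2-q)}\}$ and $\rho_{t+1}=\rho_t+\delta(\rho_t)$, then $(\rho_t\psi_\varepsilon)_{t\ge0}$ is admissible.

For $k=1$, Theorem 5.2(2) is attained by FTRL with a regulariser of this form and step-sizes $1/\rho_t$. For larger $k$, we mix it with $k-1$ successive multiples of $1+\frac1p\|x\|_p^p$ through Lemma 2.2 (Appendix D.3).

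### 5.3 Proof intuitions

The value $h_m(\eta r)$ measures how strongly the learner follows the leader when $S$ has $\ell_q$-norm $r$ and is spread over $m$ coordinates. Near-optimality in low dimension constrains this response already at times $t\ll d$.

- **The learner must ignore any $S$ that a martingale could have reached by time $t$.** Otherwise the adversary goes there, returns to the origin at the learner's expense, and starts afresh. This is Lemma 5.3(b).
- **The learner must respond once $\|S\|_2^2$ is well above $t$.** Otherwise the adversary moves there for free and saves the rounds that random walks would have needed. This is Lemma 5.3(c).

For $m\le t$, the response must therefore begin at radius about $m^\alpha\sqrt t$. By part (a), it must also begin by radius $O(At^{1/q})$ in every direction. As a function of $m$, this radius has a bend near $m=t$. A step-size rescales the radius but cannot move the bend. One regulariser thus covers a range of times of ratio about $A^{1/\alpha}$, while all times between $\varepsilon d$ and $d$ must be covered.

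## 6 Conclusion

We determined the leading term of the minimax regret on $\ell_p$-balls, $p>2$, in every dimension regime. We also found the price of approaching it with $k$ regularisers. One dimension-dependent regulariser attains both rates. However, no bounded number of regularisers combines the optimal low-dimensional constant with the optimal high-dimensional rate.

We do not have a closed form for $F$ on $(0,1)$, nor a rate of convergence in Theorem 3.1. Theorem 5.2(1) assumes that step-sizes are fixed in advance, and the case of data-dependent step-sizes remains open.

## A Proofs for Section 2

*Proof of Lemma 2.2.* By strict convexity, $\psi_t^*$ is differentiable and $x=\nabla\psi_t^*(S)$ is the maximiser that defines it. By optimality, some $\theta\in\partial\psi_t(x)$ satisfies $\langle S-\theta,y-x\rangle\le0$ for all $y\in\mathcal B_p$. For $g\in\mathcal B_q$, inequality (1) then gives
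$$\langle S+g,y\rangle-\psi_{t+1}(y)\le\langle S+g,x\rangle-\psi_t(x).$$
Maximising over $y$,
$$\psi_{t+1}^*(S+g)\le\psi_t^*(S)+\langle\nabla\psi_t^*(S),g\rangle.\tag{3}$$
The first claim follows by summing (3), since $\psi_0^*(0)\le0$ and $\psi_T^*(S)\ge\|S\|_q-\max_{\mathcal B_p}\psi_T$.

The function $\Phi_t$ is convex, and its gradient is an average of the points $\nabla(\psi_t^j)^*\in\mathcal B_p$. Its conjugate is therefore infinite outside $\mathcal B_p$, and the corresponding FTRL iterate is $\nabla\Phi_t(S_t)$.

By the power mean inequality, replacing $b_{t+1}$ by $b_t$ can only increase $\Phi_{t+1}$. Applying (3) to each $j$, and then Hoeffding's lemma for variables in $[-1,1]$, gives
$$\Phi_{t+1}(S+g)\le\Phi_t(S)+\langle\nabla\Phi_t(S),g\rangle+\frac1{2b_t}.$$
We sum over $t$ and use $\Phi_0(0)\le0$ and $\Phi_T\ge(\psi^j_T)^*-b_T\log(1/\pi_j)$. A sequence set to $+\infty$ contributes zero to the sum inside the logarithm, and every step remains valid. ∎

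*Proof of Lemma 2.3.* The hitting times are independent, with mean $a^2$ and variance $\frac23a^2(a^2-1)\le a^4$. The claim follows from Chebyshev's inequality. ∎

*Proof of Lemma 2.4.* By homogeneity and symmetry, we may take $g=-1$. The divergence is then $q(q-1)\int_0^1(1-u)|s-u|^{q-2}\,du$. It increases for $s\le0$, decreases for $s\ge1$, and equals $L_q(s)$ on $[0,1]$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

**Upper bound.** Fix $f\in\mathcal F$ and let $\hat f$ be its Fenchel conjugate on $\mathbb R$. It satisfies $-f(0)\le\hat f(u)\le(q-1)(|u|/q)^p$, and it is strictly convex because $f$ is differentiable. For $\eta>0$, set
$$\psi_t(x)=\frac1\eta\Big(\sum_i\hat f(\eta x_i)+df(0)+t\Lambda(f)\Big).$$
If $\theta\in\partial\psi_t(x)$, then $\eta x_i=f'(\theta_i)$ and $\hat f(\eta x_i)=\eta x_i\theta_i-f(\theta_i)$. For $g\in\mathcal B_q$, the definition of $\Lambda$ gives
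$$\sum_i\hat f(\eta y_i)\ge\eta\langle y,\theta+g\rangle-\sum_if(\theta_i+g_i)\ge\sum_i\hat f(\eta x_i)+\eta\langle\theta+g,y-x\rangle-\Lambda(f).$$
Maximising over $g$ shows that $(\psi_t)$ is admissible.

Let $W=df(0)+T\Lambda(f)>0$ and $\eta=qW^{1/p}$. Then
$$\max_{\mathcal B_p}\psi_T\le\frac{(q-1)W+W}{\eta}=W^{1/q}.$$
We apply Lemma 2.2 and take the infimum over $f$.

**Lower bound.** We use Lemma 3.2 and Propositions 3.3 and 3.4, whose proofs do not rely on the theorem. Take a sequence with $\min\{T,d\}\to\infty$. Passing to a subsequence, we may assume that $T/d\to\tau_0\in[0,\infty]$.

- If $0<\tau_0<\infty$, Lemma 3.2 gives $\liminf V_T(d)^q/d\ge F(\tau)$ for every rational $\tau<\tau_0$. We conclude by continuity of $F$.
- If $\tau_0=0$, Lemma 3.2 gives $\liminf V_T(d)^q/T\ge F(\tau)/\tau$ for every rational $\tau>0$. We conclude by Proposition 3.4.
- If $\tau_0=\infty$, apply Lemma 2.3 with $n=d$ and $a=\lfloor\sqrt{T/(d+d^{2/3})}\rfloor$. It gives $V_T(d)\ge(1-d^{-1/3})\,ad^{1/q}\sim d^\alpha\sqrt T$. We conclude by Proposition 3.3. ∎

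### B.2 Proof of Lemma 3.2

Fix an integer $N_0\ge2$ and let $\gamma=(1+N_0^{1-q})^{-1/q}$. We prove the claim with $\gamma^qv$ in place of $v$. This suffices, since $v<F(\tau)$ is arbitrary and $\gamma\to1$ as $N_0\to\infty$.

We consider two kinds of *moves* on finite multisets of reals.

- A *merge* has cost $0$. It replaces $s$ and $s'$ by two copies of $(s+s')/2$.
- A *split* has cost $1$. It is specified by an integer $N\ge N_0$ and vectors $s,g$ of equal length with $\|g\|_q\le1$. For each $i$, it replaces $N$ copies of $s_i$ by one copy of $s_i+g_i-g_i/N$ and $N-1$ copies of $s_i-g_i/N$.

Write $f[M]=\sum_{s\in M}f(s)$. Consider the following linear system in the unknowns $\lambda$ and $(f(s))_{s\in\mathbb R}$:
$$\begin{gathered}\lambda\ge0,\qquad f(0)+\tau\lambda\le v,\qquad f(s)\ge|s|^q\ \text{ for all }s,\\ f[\text{output}]-f[\text{input}]\le\lambda\cdot\text{cost}\quad\text{for every move.}\end{gathered}\tag{4}$$

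**Step 1: the system is infeasible.** Suppose that it has a solution. Splits with vectors of length one, together with $f\ge0$, give
$$f(s+h)\le N_0f(s)+\lambda\qquad\text{for }|h|\le1/2 .\tag{5}$$
So $f$ is locally bounded. By the merges it is midpoint convex, and hence convex. Letting $N\to\infty$ in the split inequalities gives
$$\sum_i\big[f(s_i+g_i)-f(s_i)+f'(s_i;-g_i)\big]\le\lambda,$$
where $f'(s;\cdot)$ is the directional derivative.

Taking $m$ terms with $s_i=s$ and $g_i=m^{-1/q}$ yields $m^{1/p}(f'_+(s)-f'_-(s))\le\lambda$ for every $m$. Thus $f$ is differentiable, and $\Lambda(f)\le\lambda$. Its even part belongs to $\mathcal F$, has the same value at $0$, and also has $\Lambda\le\lambda$. This gives $F(\tau)\le v$, a contradiction.

**Step 2: a finite certificate.** By (5), each unknown is confined to a fixed compact interval by finitely many inequalities of (4). If every finite subsystem were feasible, each would have a solution in the product of these intervals. Tychonoff's theorem would then make (4) feasible. So some finite subsystem is infeasible.

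We apply Farkas' lemma to this subsystem. The coefficients of the unknowns are rational, so the cone of non-negative multipliers that cancel all unknowns is generated by integer vectors. The multipliers can therefore be taken to be integers.

Let $n$ be the multiplier of $f(0)+\tau\lambda\le v$. The multipliers of the inequalities $f(s)\ge|s|^q$ define a multiset $M$. The multipliers of the moves define a list of moves, with total input $I$, total output $O$ and total cost $c$. The certificate says that
$$O+n\{0\}=I+M,\qquad c\le\tau n,\qquad\sum_{s\in M}|s|^q>nv .$$
Since $|O|=|I|$, we have $n=|M|\ge1$.

Applying the listed moves to disjoint parts of $I$ turns $I+n\{0\}$ into $I+M$. The multiset $I$ is then available again. Repeating $J$ times turns $I+Jn\{0\}$ into $I+JM$, at cost at most $J\tau n$.

**Step 3: the adversary.** Define
$$U_j(S)=\sup\mathbb E\|S+\xi_1+\dots+\xi_j\|_q,$$
where the supremum is over finitely-valued martingale difference sequences in $\gamma^{-1}\mathcal B_q$. Playing $g_t=\gamma\xi_t$ shows that $V_T(d)\ge\gamma U_T(0)$.

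The function $U_j$ is convex, $1$-Lipschitz in $\|\cdot\|_q$, invariant under permutations, and at least $\|\cdot\|_q$. It depends only on the multiset of coordinates, and a merge cannot increase it.

Suppose that a split turns $S$ into $S'$. In each group of $N$ coordinates, choose the exceptional coordinate uniformly at random. The resulting increment $\xi$ has mean zero, and
$$\|\xi\|_q^q\le(1+N^{1-q})\|g\|_q^q\le\gamma^{-q}.$$
Moreover, $S+\xi$ is always a permutation of $S'$. Hence $U_{j+1}(S)\ge U_j(S')$.

Let $J=\lfloor(\min\{d,T/\tau\}-|I|)/n\rfloor$. We may assume $J\ge1$, since otherwise the claim holds for a large enough $K$. Let $S^0\in\mathbb R^d$ list the elements of $I$ followed by zeros. The $J$ repetitions fit into $d$ coordinates and cost at most $T$, so
$$U_T(0)\ge U_T(S^0)-\|S^0\|_q\ge(Jnv)^{1/q}-\|S^0\|_q .$$
The claim follows because $I$ and $n$ do not depend on $T$ or $d$. ∎

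### B.3 Proof of Proposition 3.3

For $a>0$, let $f_a(s)=a^q+\frac q2a^{q-2}(s^2-a^2)$. By concavity of $u\mapsto u^{q/2}$, it majorises $|s|^q$. Since $\Lambda(f_a)=\frac q2a^{q-2}$, we get $F(a^2)\le a^q$.

For the lower bounds, take any $f\in\mathcal F$ and $\lambda\ge\Lambda(f)$. The even function $u(s)=f(s)-\lambda s^2$ satisfies
$$u(s-1)-u(s)+u'(s)=D_f(s-1,s)-\lambda\le\Lambda(f)-\lambda .\tag{6}$$

**Equality for $a\ge1$.** Take $\lambda>\Lambda(f)$, and let $s\in[0,a]$ minimise $u$ on $[-a,a]$. If $s<a$, then $u'(s)=0$ and (6) gives $u(s-1)<u(s)$. This is impossible because $s-1\in[-a,a]$. So $u(0)\ge u(a)$, which gives $f(0)+\lambda a^2\ge a^q$. Hence $F(a^2)\ge a^q$.

**The gap is at most cubic.** Take $\lambda=\Lambda(f)$ and $0<\delta<1/2$. By (6),
$$u'(s)\le u(s)-u(1-s).$$
It follows that $u'(s)+u'(1-s)\le0$. Integrating over $[\delta,1-\delta]$ gives $u(1-\delta)\le u(\delta)$. Integrating $(e^{-s}u(s))'\le-e^{-s}u(1-s)$ over $[0,\delta]$ then gives
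$$u(0)\ge e^{-\delta}u(1-\delta)+\int_0^\delta e^{-s}u(1-s)\,ds=\mathbb E\,u(Y),$$
where $Y=1-\min\{Z,\delta\}$ and $Z$ is a standard exponential variable. Thus $F(\tau)\ge\mathbb EY^q$ for $\tau=\mathbb EY^2$.

The variable $Y^2$ differs from $(1-\delta)^2$ with probability at most $\delta$, and by at most $2\delta$. Its variance is therefore at most $4\delta^3$. Taylor's theorem on $[1/4,1]$ gives $\mathbb EY^q\ge\tau^{q/2}-O(\delta^3)$. Finally, $\tau=1-2\delta+O(\delta^2)$ is continuous in $\delta$, so it covers a left neighbourhood of $1$.

**The gap is positive and at least cubic.** Fix $0<a<1$, and set
$$\lambda=\tfrac q2a^{q-2},\qquad\delta=\min\Big\{\frac a2,\frac{1-a}3\Big\},\qquad\zeta=\min\Big\{\frac{2-q}3,\ \min_{|s|\le1/2}\big(f_1(s)-|s|^q\big)\Big\}>0 .$$
Let $H$ equal $f_a$ on $[-a,a]$ and $|s|^q$ elsewhere. Then $H$ is $C^1$, with $H''=2\lambda$ inside the interval and $0<H''\le2\lambda(q-1)$ outside it. The function $w(s)=(1-s^2)_+^3$ satisfies $|w'|\le2$ and $|w''|\le6$. Define
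$$f(s)=H(s)-\zeta\lambda\delta^3w(s/\delta).$$
This function is convex. It majorises $|s|^q$, because $\lambda\delta^3\le a^q$ and $H(s)-|s|^q\ge\zeta a^q$ on $[-\delta,\delta]$.

We claim that $D_f(s+g,s)\le\lambda|g|^q$ whenever $|g|\le1$. There are three cases.

- If $|g|\le1-\delta$, then $D_f\le\lambda(1+3\zeta\delta)g^2$ and $|g|^{2-q}\le1-(2-q)\delta$. The claim follows from $3\zeta\le2-q$.
- If neither $s$ nor $s+g$ lies in $(-\delta,\delta)$, then $D_f=D_H\le\lambda g^2$.
- Otherwise, one endpoint of the segment from $s$ to $s+g$ lies in $(-\delta,\delta)$, and the other has modulus at least $1-2\delta\ge a+\delta$. So $2\lambda-H''\ge2\lambda(2-q)$ on a sub-segment of length $\delta$. Taylor's formula gives $D_H\le\lambda g^2-\lambda(2-q)\delta^2$. Also $|D_f-D_H|\le3\zeta\lambda\delta^2$, so $D_f\le\lambda g^2$.

Since $g^2\le|g|^q$, the claim holds in all cases. Hence $\Lambda(f)\le\lambda$ and $F(a^2)\le a^q-\zeta\lambda\delta^3$. ∎

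### B.4 Proof of Proposition 3.4

Taking $f=|\cdot|^q$ and using Lemma 2.4 gives $F(\tau)\le C_q\tau$.

For the converse, fix $0<\lambda<C_q$. Choose $r\in(1,q)$ so close to $q$ that $\lambda'=s_*^{q-r}L_r(s_*)>\lambda$. Then choose $\beta>0$ so small that $\lambda'(1-(\beta/s_*)^q)>\lambda$. Let $\omega(s)=\beta^{q-r}|s|^r$.

We claim that every $f\in\mathcal F$ with $\Lambda(f)\le\lambda$ satisfies $f\ge\omega$. Suppose not. Since $f\ge|\cdot|^q$, the function $\omega-f$ attains a positive global maximum at some $s$ with $0<|s|<\beta$. At this point $D_f(\cdot,s)\ge D_\omega(\cdot,s)$. For $g=-s/s_*$, we have $|g|<\beta/s_*$ and
$$D_f(s+g,s)\ge\beta^{q-r}L_r(s_*)|g|^r\ge\lambda'|g|^q .$$
Using $\lfloor|g|^{-q}\rfloor$ copies of $(s,g)$ gives $\Lambda(f)\ge\lambda'(1-|g|^q)>\lambda$, a contradiction.

For such an $f$, we have $f'(0)=0$. Using $m$ copies of $(0,m^{-1/q})$ in the definition of $\Lambda$ gives
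$$f(0)\ge f(m^{-1/q})-\frac\lambda m\ge\beta^{q-r}m^{-r/q}-\frac\lambda m .$$
For a large fixed $m$, the right-hand side is a constant $c>0$ independent of $f$. Hence $F(\tau)\ge\min\{c,\lambda\tau\}$, which equals $\lambda\tau$ for small $\tau$. ∎

## C Proof of Proposition 4.1

For each $1\le j\le d$, Appendix B.1 provides an admissible sequence $(\psi_t^j)$ with $\max_{\mathcal B_p}\psi^j_j\le(dF(j/d))^{1/q}+1$.

For longer horizons, let $X=(x,d^{\alpha/2})$ and $Y=(y,d^{\alpha/2})$. Define
$$\psi_t^0(x)=r_t\|X\|_2,\qquad r_t^2=(t+1)(1+d^{-\alpha}).$$
For $x,y\in\mathcal B_p$ and $g\in\mathcal B_q$, the vector $\tilde g=(g,-d^{-\alpha/2}\langle g,x\rangle)$ is orthogonal to $X$, and $\|\tilde g\|_2^2\le1+d^{-\alpha}$. Therefore
$$\psi^0_t(x)+\langle\nabla\psi_t^0(x)+g,y-x\rangle=\Big\langle\frac{r_tX}{\|X\|_2}+\tilde g,Y\Big\rangle\le r_{t+1}\|Y\|_2 .$$
So $(\psi_t^0)$ is admissible. Since $\|x\|_2\le d^\alpha$ on $\mathcal B_p$, we have $\max_{\mathcal B_p}\psi^0_T\le(d^\alpha+1)\sqrt{T+1}$. For $T\ge d$, this is $d^\alpha\sqrt T+O(\sqrt T)$.

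Apply Lemma 2.2 with
$$\pi_0=\frac1{d+1},\qquad\pi_j=\frac1{j(j+1)},\qquad b_t^2=\frac{t+3}{\log(\min\{t,d\}+3)}.$$
Use $j=T$ when $T\le d$, and $j=0$ otherwise. This gives the stated bound. The error term is negligible because $V_T(d)$ is of order $\sqrt T\min\{T,d\}^\alpha$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 5.3

Suppose that a round uses $\psi$ with step-size $\bar\eta$, and that the current sum is $su_m$ for a deterministic $s\ge0$. The action $x$ then lies in $\partial\psi^*(\bar\eta su_m)$. So $\mathbb E\langle x,u_m\rangle$ is a subgradient of $w\mapsto\mathbb E\psi^*(wu_m)$ at $\bar\eta s$. It is at most $h_m(w)$ if $\bar\eta s\le w$, and at least $h_m(w)\ge0$ if $\bar\eta s>w\ge0$.

For $0<r\le n$, this gives the adversary two strategies within the window. In both, it plays $0$ in all other rounds of the window.

- **Moving out.** Play $(r/n)u_m$ in $n$ rounds that use $\psi$ with step-size at most $\eta$. This takes the sum from $0$ to $ru_m$. The expected gain is at most $r\,h_m(\eta r)$.
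- **Moving in.** Play $-(r/n)u_m$ in $n$ rounds that use $\psi$ with step-size at least $\eta$. This takes the sum from $ru_m$ to $0$. All of these rounds start at some $s>0$, and at least half start at $s>r/2$. The expected gain is at most $-\frac r2h_m(\eta r/2)$.

Below, $r=O(d^{1/q})$ and $n=\Theta(d)$, so $r\le n$ for large $d$.

**(a)** Play $0$ for $t$ rounds, then move out with $r=4At^{1/q}$. Since $2t<d$, for large $d$ we have
$$r\big(1-h_m(4Az)\big)\le R_{2t}\le A(2t)^{1/q}\le r/2 .$$

**(b)** Play $\sigma_1e_1,\dots,\sigma_te_t$. This reaches $t^{1/q}u_t$ with expected gain zero. Then move in with $r=t^{1/q}$. The sum is now $0$, so the regret of the next $256d$ rounds adds to the regret so far. Hence
$$\tfrac12t^{1/q}h_t(z/2)+V_{256d}(d)\le R_{256d+2t}.$$
We divide by $d^{1/q}$ and use Theorem 3.1, Proposition 3.3 and $c_l\le1+\varepsilon$:
$$\tfrac12\tau^{1/q}h_t(z/2)\le(1+\varepsilon)\sqrt{256+2\tau}-16+o(1)\le\frac\tau{16}+\sqrt{257}\,\varepsilon+o(1).$$

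**(c)** Play $0$ for $t$ rounds, then move out with $r=am^{1/q}$. The first $m$ coordinates now equal $\pm a$. Run the walks of Lemma 2.3 on the other $d-m$ coordinates, and stop the game at
$$T=2t+\lceil(d-m+d^{2/3})a^2\rceil .$$
Since $a\ge2$ and $\mu\le1/3$, we have $T\ge d$. Moreover,
$$T/d\to2\tau+(1-\mu)a^2\le(1-\mu/2)a^2 .$$
The walks have expected gain zero, and $\mathbb E\|S_T\|_q\ge(1-o(1))ad^{1/q}$. Dividing the regret by $ad^{1/q}$ gives
$$1-\mu^{1/q}h_m(\eta am^{1/q})\le(1+\varepsilon)\sqrt{1-\mu/2}+o(1)\le1+\varepsilon-\frac\mu4+o(1).\qquad∎$$

### D.2 Proof of Lemma 5.4

Write $\psi=\psi_\varepsilon$.

**Range.** The function $Q(w)=\frac2pw^p+1-\frac2p-w^2$ is non-negative for $w\ge0$, and $Q(1)=Q'(1)=0$. For $w\ge1$, we have $Q''(w)\ge2(p-2)(w-1)^{p-2}$. Hence $Q(w)\ge\kappa(w-1)_+^p$. For $x\in\mathcal B_p$ and $w_i=d^{1/p}|x_i|$, it follows that
$$\psi(x)^2=\varepsilon+\frac1d\sum_i\big(w_i^2+\kappa(w_i-1)_+^p\big)\le\varepsilon+\frac2p\|x\|_p^p+1-\frac2p\le1+\varepsilon .$$

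**Curvature.** Define $x^\pm=(\pm x-d^{-1/p})_+$ coordinate-wise. Then $\psi=\|\Gamma\|_2$, where
$$\Gamma(x)=\big(\sqrt\varepsilon,\ d^{-\alpha}x,\ \sqrt\kappa\,(x^+)^{p/2},\ \sqrt\kappa\,(x^-)^{p/2}\big).$$
Each coordinate of $\Gamma$ is $C^1$ and is either affine, or convex and non-negative. Therefore
$$\psi(x)+\langle\nabla\psi(x),y-x\rangle\le\frac{\langle\Gamma(x),\Gamma(y)\rangle}{\psi(x)}.$$
Let $s=\psi(y)/\psi(x)$, $E=\|\Gamma(y)-s\Gamma(x)\|_2$ and $D=D_\psi(y,x)$. Expanding $E^2$ and using the last inequality gives
$$\varepsilon(1-s)^2+d^{-2\alpha}\|y-sx\|_2^2\le E^2\le2\psi(y)D .\tag{7}$$
In particular, $D>0$ when $y\ne x$, so $\psi$ is strictly convex. From now on, $x,y\in\mathcal B_p$ and $\rho\ge\rho_0$.

**First schedule.** By (7), Cauchy–Schwarz and AM–GM,
$$\|y-x\|_p\le\|y-sx\|_2+|s-1|\le\Delta E\le\rho D+\frac{\Delta^2}{2\rho}\psi(y).$$

**Second schedule.** Let $\bar x$ denote $x$ clipped coordinate-wise to $[-d^{-1/p},d^{-1/p}]$, so that $x=\bar x+x^+-x^-$. We have
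$$\|\bar y-\overline{sx}\|_p^p\le(2d^{-1/p})^{p-2}\|y-sx\|_2^2\le2^{p-2}E^2 .$$
Since $|u-v|^{p/2}\le|u^{p/2}-v^{p/2}|$ for $u,v\ge0$, we also have
$$\|y^\pm-s^{2/p}x^\pm\|_p^p\le E^2/\kappa .$$
Each of the three vectors $\overline{sx}-\bar x$ and $(s^{2/p}-1)x^\pm$ has $\ell_p$-norm at most $|s-1|\le E/\sqrt\varepsilon$. The triangle inequality gives
$$\|y-x\|_p\le4(E^2/\kappa)^{1/p}+3E/\sqrt\varepsilon .$$
We insert (7) and apply Young's inequality to each term, spending $\rho D/2$ on each:
$$\|y-x\|_p\le\rho D+\frac{64}\kappa\Big(\frac{\psi(y)}\rho\Big)^{q-1}+\frac{9\psi(y)}{\varepsilon\rho}\le\rho D+B\rho^{1-q}\psi(y).$$
The last step uses $\psi(y)^{q-2}\le\varepsilon^{-q\alpha}$ and $\rho^{2-q}\ge1/\varepsilon$.

Together, the two schedules give $\|y-x\|_p\le\rho D+\delta(\rho)\psi(y)$. With $\rho=\rho_t$, this is (1). ∎

### D.3 Proof of Theorem 5.2(2)

**Growth of $\rho_t$.** Write $\delta_t=\delta(\rho_t)$, so that $\delta_t\le B\le\rho_t$. The recursion gives
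$$1\le\rho_{t+1}^2-\rho_t^2\le\min\{\Delta^2+B^2,\tfrac32\Delta^2\},\qquad\rho_{t+1}^q-\rho_t^q\le4B .$$
Summing, we obtain
$$\sqrt{t+1}\le\rho_t\le\rho_0+(\Delta+B)\sqrt t,\qquad\frac{\rho_t}{\delta_t}=\max\Big\{\frac{2\rho_t^2}{\Delta^2},\frac{\rho_t^q}B\Big\}\le4t+2\rho_0^2 .\tag{8}$$

**A second admissible sequence.** Let $\chi(x)=1+\frac1p\|x\|_p^p$, which takes values in $[1,3/2]$ on $\mathcal B_p$. By [1, Proposition 2.6], $D_\chi(y,x)\ge\frac{2^{1-p}}p\|y-x\|_p^p$ on $\mathcal B_p$. Young's inequality then gives, for every $r>0$,
$$\|y-x\|_p\le rD_\chi(y,x)+2r^{1-q}.$$
So $(r_t\chi)$ is admissible whenever $r_{t+1}-r_t\ge2r_t^{1-q}$. This condition holds for $r_t=\gamma_t\rho_t$ if $\gamma_t$ is non-decreasing and
$$\gamma_t\ge\underline\gamma_t:=\Big(\frac2{\rho_t^{q-1}\delta_t}\Big)^{1/q}=\max\Big\{\frac{4\rho_t^{2-q}}{\Delta^2},\frac2B\Big\}^{1/q}.$$

Let $G=(B/2)^{1/(qk)}>1$. The sequence $\underline\gamma_t$ is non-decreasing and at least $G^{-k}$. We take $\gamma_t$ to be the least element of the $k$-element set $\{G^{-j}:1\le j\le k-1\}\cup\{\infty\}$ that is at least $\underline\gamma_t$. By this choice and (8),
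$$\min\{\gamma_t,1\}\le G\underline\gamma_t,\qquad\underline\gamma_t\rho_t=(2\rho_t/\delta_t)^{1/q}\le(8t+4\rho_0^2)^{1/q}.\tag{9}$$

**The algorithm.** Apply Lemma 2.2 to $(\rho_t\psi_\varepsilon)$ and $(\gamma_t\rho_t\chi)$, with equal weights and $b_t=\beta\rho_t$, where $\beta=\min\{\varepsilon,G^{-k}\}$. The resulting potential is $\Phi_t(S)=\rho_t\Phi^{(\gamma_t)}(S/\rho_t)$, where
$$\Phi^{(\gamma)}=\beta\log\Big(\tfrac12e^{\psi_\varepsilon^*/\beta}+\tfrac12e^{(\gamma\chi)^*/\beta}\Big)$$
and the second term is absent for $\gamma=\infty$. The algorithm is therefore FTRL with decreasing step-sizes $\eta_{t+1}=1/\rho_t$. Its $k$ regularisers are the conjugates of the functions $\Phi^{(\gamma)}$.

**Regret.** Lemmas 2.2 and 5.4, together with (8), give
$$R_T\le\Big(\min\big\{\sqrt{1+\varepsilon},\tfrac32\gamma_T\big\}+\beta\Big)\rho_T+\frac{\sqrt T}\beta .$$
The constants $B$, $\rho_0$ and $\beta$ do not depend on $d$, and $\Delta/d^\alpha\to1$. So (8) gives $c_l\le\sqrt{1+\varepsilon}+\varepsilon\le1+2\varepsilon$.

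Since $\beta\le\underline\gamma_T$, (9) gives
$$R_T\le\tfrac52G\,(8T+4\rho_0^2)^{1/q}+\frac{\sqrt T}\beta .$$
Hence $c_h\le20G\le(730/\kappa)\,\varepsilon^{-\alpha/k}$. Replacing $\varepsilon$ by $\varepsilon/2$ proves the claim with $M_p=1460/\kappa$. ∎
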